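# A short convergence proof for isotonic estimation from grouped data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Woodroofe and Zhang (1999) gave an EM algorithm for estimating a non-increasing, piecewise linear density from counts. Their convergence theorem is derived here from a single elementary inequality. Under their conditions, positive counts and a positive starting vector, the iterates are shown to converge to a maximizer of the likelihood. Uniqueness of the maximizer is not needed, and an example shows that it can fail.

*Keywords:* Counts; EM algorithm; Maximum likelihood estimation; Monotone density

## 1. Introduction

This note concerns the computation of a non-increasing density estimate when only the numbers of observations in fixed class intervals are known, as often happens in distance sampling. Woodroofe and Zhang (1999) proposed a piecewise linear non-parametric maximum likelihood estimator (NPMLE) and an EM algorithm for it. Their theorem states that the iterates converge to the NPMLE if the counts and the coordinates of the starting vector are positive. The difficulty is that the NPMLE may lie on the boundary of the parameter space. Their proof uses the ascent property of EM to show that limit points are fixed points, characterizes the NPMLE by directional derivatives, and shows that certain fixed points satisfy this characterization. A separate analysis is needed when the last coordinate tends to zero.

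The closest general work is that of Csiszár and Tusnády (1984), from which the theorem can also be deduced; see also Csiszár and Shields (2004). They recast EM as alternating minimization of a divergence between two convex sets of measures. They then prove a three-point and a four-point inequality for the two half-steps, add these to obtain a five-point inequality, and telescope. Telescoping of this kind goes back at least to Arimoto (1972). The iteration without order restrictions was studied by Cover (1984) and Vardi et al. (1985), and short proofs were given by Iusem (1992) and Zhao (2021). Those proofs use an explicit multiplicative update, which is lost under order restrictions. Clerc et al. (2026) allow constraints, but work with the logarithms of the parameters and assume bounded iterates.

The idea used below is that of Csiszár and Tusnády. The Lemma is their five-point inequality for this model, and applying it at a limit point is a device found in their paper and in Zhao's. The contribution here is a more direct argument. When written in terms of the function $H$ of Dempster et al. (1977), the inequality follows from one use of $\log t\le t-1$, and the quantity that telescopes is visibly non-positive. The proof needs no reformulation as alternating minimization, no three-point inequality, no ascent property, and no characterization of the NPMLE or of fixed points. Boundary points require no separate treatment.

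Section 2 recalls the algorithm and shows that the maximizer, which Woodroofe and Zhang state to be unique, need not be. Section 3 contains the proof, which gives their conclusion when the maximizer is unique and convergence to one of the maximizers otherwise.

## 2. The NPMLE

### 2.1. The likelihood function

Let $0=x_0<\cdots<x_m$ be the class boundaries, let $n_k$ be the count in $(x_{k-1},x_k]$, and let $n=n_1+\cdots+n_m$. As in Woodroofe and Zhang (1999), it is assumed throughout that

$$n_k>0,\qquad k=1,\ldots,m. \tag{1}$$

Put $y_{-1}=0$, $y_m=x_m$, $y_j=(x_j+x_{j+1})/2$ for $0\le j<m$, and $\Delta y_j=y_j-y_{j-1}$. A non-increasing, continuous, piecewise linear density on $[0,x_m]$ with knots $x_0,\ldots,x_m$ is identified with its vector $f=(f_0,\ldots,f_m)$ of values at the knots. These vectors form the compact convex set $\Omega_0$ defined by

$$f_0\ge\cdots\ge f_m\ge0,\qquad \sum_{j=0}^m f_j\,\Delta y_j=1. \tag{2}$$

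Call $f\in\Omega_0$ *positive* if $f_m>0$, so that all of its coordinates are positive. The uniform density is an example. Apart from an additive constant, the log-likelihood is

$$l(f)=\sum_{k=1}^m n_k\log s_k(f),\qquad s_k(f)=f_{k-1}+f_k.$$

It is continuous as a map from $\Omega_0$ to $[-\infty,\infty)$ and finite at positive $f$. So it attains a finite maximum, denoted by $L$.

### 2.2. The EM algorithm

Below, $\sum_{k,j}$ denotes summation over $k=1,\ldots,m$ and $j\in\{k-1,k\}$. For such pairs, and for $f\in\Omega_0$ with $l(f)>-\infty$, let

$$\pi_{kj}(f)=\frac{f_j}{s_k(f)},\qquad\text{so that}\qquad \pi_{k,k-1}(f)+\pi_{kk}(f)=1. \tag{3}$$

The E-step divides $n_k$ between the two halves of the $k$th class in these proportions. Up to a term free of $g$, it produces

$$Q(f;g)=\sum_{k,j}n_k\,\pi_{kj}(f)\log g_j .$$

The M-step maximizes this over $g\in\Omega_0$.

If $f$ is positive, then every $\log g_j$ has a positive coefficient, by (1). Thus $Q(f;\cdot)$ is finite and strictly concave on the positive vectors, and equals $-\infty$ on the rest of $\Omega_0$. By compactness and continuity it has a maximizer $M(f)$, which is therefore unique and positive. The algorithm starts from a positive $f^0\in\Omega_0$ and sets

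$$f^q=M(f^{q-1}),\qquad q=1,2,\ldots. \tag{4}$$

All of the iterates are then positive. In practice $M(f)$ is computed from the min–max formula of isotonic regression, but that formula is not needed here.

**Example.** *Non-uniqueness.* Let $m=2$, $x_k=k$, $n_1=3$ and $n_2=1$. Then $(\Delta y_0,\Delta y_1,\Delta y_2)=(\tfrac12,1,\tfrac12)$, and the equation in (2) reads $s_1+s_2=2$. Subject to this, $l=3\log s_1+\log s_2$ is largest at $s_1=\tfrac32$, $s_2=\tfrac12$. So each of the vectors

$$f=\left(1+t,\ \tfrac12-t,\ t\right),\qquad 0\le t\le\tfrac14,$$

maximizes $l$ on $\Omega_0$. For these vectors $Q(f;g)=4\sum_j f_j\Delta y_j\log g_j$, which is largest at $g=f$. Each one with $t>0$ is thus a positive fixed point of $M$, and the limit of (4) can depend on $f^0$.

## 3. Convergence

For $h,f\in\Omega_0$ with finite log-likelihoods, let

$$H(h;f)=\sum_{k,j}n_k\,\pi_{kj}(h)\log\pi_{kj}(f),$$

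where terms with $\pi_{kj}(h)=0$ are taken to be zero. Then $H(h;f)\le0$, since $\pi_{kj}(f)\le1$. Also, $H(h;\cdot)$ is continuous as a map from $\{f\in\Omega_0: l(f)>-\infty\}$ to $[-\infty,0]$.

**Lemma.** *Let $f\in\Omega_0$ be positive and let $g=M(f)$. If $h\in\Omega_0$ and $l(h)>-\infty$, then*

$$l(h)-l(g)\le H(h;g)-H(h;f).$$

**Proof.** By (3) and the inequality $\log t\le t-1$,

$$
\begin{aligned}
l(h)+H(h;f)-l(g)-H(h;g)
&=\sum_{k,j}n_k\,\pi_{kj}(h)\log\frac{s_k(h)\,\pi_{kj}(f)}{g_j}\\
&\le\sum_{k,j}n_k\,\pi_{kj}(f)\,\frac{h_j}{g_j}-n\\
&=\sum_{k,j}n_k\,\pi_{kj}(f)\,\frac{h_j-g_j}{g_j}.
\end{aligned}
$$

The last sum is the derivative of $Q(f;g+\varepsilon(h-g))$ at $\varepsilon=0$. It is at most zero, because $g$ maximizes $Q(f;\cdot)$ on the convex set $\Omega_0$. □

**Theorem.** *Suppose that (1) holds, $f^0\in\Omega_0$ and $f^0_m>0$. Then $f^q$ converges to a maximizer of $l$ on $\Omega_0$. In particular, if $l$ has a unique maximizer $\hat f$, then $\lim_{q\to\infty}f^q=\hat f$.*

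**Proof.** For any maximizer $h$, the Lemma gives

$$0\le L-l(f^q)\le H(h;f^q)-H(h;f^{q-1}),\qquad q\ge1. \tag{5}$$

So the numbers $H(h;f^q)$, which are finite and at most zero, are non-decreasing and converge. Their increments tend to zero, and hence $l(f^q)\to L$. Thus every limit point of $f^q$ is a maximizer. Since $\Omega_0$ is compact, this proves the theorem when the maximizer is unique.

In general, let $h$ and $h'$ be limit points. Both are maximizers, so $H(h;f^q)$ converges. Taking its limit along the two subsequences gives $H(h;h')=H(h;h)$. For $0\le p\le1$, the function $p\log t+(1-p)\log(1-t)$ attains its maximum on $[0,1]$ only at $t=p$. Applying this to each class shows that $\pi_{kj}(h')=\pi_{kj}(h)$ for all $k,j$. Therefore $h'_k/h'_{k-1}=h_k/h_{k-1}$ for $k=1,\ldots,m$; the denominators are positive because $h_{k-1}\ge s_k(h)/2>0$, and likewise for $h'$. So $h'$ is a multiple of $h$, and $h'=h$ by (2). □

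**Remark.** The same inequality gives a rate. Taking $h=f$ in the Lemma yields $l(f)-l(g)\le H(f;g)-H(f;f)\le0$, so $l(f^q)$ is non-decreasing. Summing (5) then gives $q[L-l(f^q)]\le-H(h;f^0)$ for any maximizer $h$. If $f^0$ is the uniform density, then every $\pi_{kj}(f^0)$ equals $\tfrac12$, and

$$L-l(f^q)\le\frac{n\log2}{q},\qquad q\ge1,$$

whatever the number and widths of the classes. Bounds of order $1/q$ for the iteration without order restrictions are given by Zhao (2021).
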